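# The randomized experiment inside a regression discontinuity design

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomization tests for regression discontinuity designs work with any statistic and any number of covariates. Their existing justification, however, covers only the $o(n^{2/3})$ observations nearest to the cutoff. We remove this restriction by reversing the side label of some observations. Under smoothness of order $\beta$, the relabelled sample is close in total variation to a randomized experiment with noncompliance. Its compliers are the units at the cutoff, and its size can be any $o(n^{2\beta/(2\beta+1)})$. This gives a unified density and balance test with a finite-sample size bound for every statistic. We then determine the largest experiment with noncompliance $\eta$ that any procedure can extract from the data. Its size is of order $n^{2\beta/(2\beta+1)}(\eta\vee n^{-1/3})^{(2\beta-2)/(2\beta+1)}$. Finally, we find the most efficient relabelling of local linear order. It retains 98.6% of the information of local linear regression on the same window.

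## 1 Introduction

A regression discontinuity (RD) design is credible when it resembles a randomized experiment near the cutoff (Lee, 2008). Researchers check this with a density test (McCrary, 2008) and many balance tests. Fusejima, Ishihara and Sawada (2022) show that running these tests separately causes severe over-rejection, and they propose joint tests. In an actual experiment the problem has a complete solution: choose any joint statistic and calibrate it by redrawing the assignment.

However, that solution has been available for RD designs only in very small windows. Covariates trend with the running variable, so the side of the cutoff on which a unit falls is not a fair coin. Local polynomial regression removes the trends, but it uses signed weights and returns an estimate, not an experiment. The literature therefore has two frameworks. The local randomization framework has design-based inference, and the continuity-based framework has the optimal bandwidth. Sekhon and Titiunik (2017) explain why continuity does not make treatment locally random.

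In this study, we show that a smooth RD design contains a randomized experiment at the local polynomial bandwidth. The randomized variable is an instrument for treatment. In the simplest version, a unit with running variable $X\in[-h,h]$ receives the label
$$
A=\begin{cases}\operatorname{sign}(X)&\text{if }|X|\le h/\sqrt2,\\-\operatorname{sign}(X)&\text{if }|X|>h/\sqrt2.\end{cases}\tag{1.1}
$$
Consider a type of unit whose density is continuous at zero and linear on each side. Such a unit receives each label with the same probability, whatever its two slopes are. The label is thus a fair coin independent of all pre-treatment characteristics, and it is still correlated with treatment.

We develop this observation into three results.

1. **A hidden experiment.** Under smoothness of order $\beta$, a relabelled sample is within $O(\sqrt{nh^{2\beta+1}})$ in total variation of a randomized trial with noncompliance (Theorem 3.1). The bound involves neither a test statistic nor the dimension of the covariates.
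2. **Its largest possible size.** We obtain the trade-off between size and compliance over all procedures (Theorem 4.1). With full compliance, the size $n^{2/3}$ cannot be exceeded at any finite order of smoothness. Any fixed positive rate of noncompliance gives the optimal nonparametric size.
3. **Its efficiency.** Among stratified relabellings that remove linear trends, the largest efficiency relative to local linear regression is $4\{\sqrt2\log(1+\sqrt2)-1\}\approx0.986$. An explicit rule attains it (Theorem 4.2).

This study contributes to the literature on randomization inference in RD designs. Cattaneo, Frandsen and Titiunik (2015) assume randomization in a window. Cattaneo, Titiunik and Vazquez-Bare (2017) and Sales and Hansen (2020) assume it after removing a modelled trend. Canay and Kamat (2018) justify a permutation test with a fixed number of neighbours, and the density tests of Bugni and Canay (2021) and Firmin (2026) allow $o(n^{2/3})$ neighbours. The closest work is Bugni, Canay and Kim (2026). They bound the total variation distance between $k$ nearest neighbours and an ideal sample by $O(k^{3/2}/n)$, and they show that the underlying local rate is sharp at a boundary. We follow their strategy of transferring guarantees from an ideal experiment. Changing the ideal experiment lets us go beyond their rate.

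Other methods reach local polynomial rates for particular statistics. Examples are the studentized permutation tests of Bertanha and Chung (2023) and the kernel test of Wendt, Pinto and Alvarez (2026). Eckles, Ignatiadis, Wager and Wu (2020) balance a latent variable with signed weights when the noise in the running variable has a known law. Our approximation applies to the whole relabelled sample and needs no noise model.

We borrow several ideas. Assignments orthogonal to polynomial trends go back at least to Cox (1951), and our higher-order rule uses the extrapolation nodes of Hoel and Levine (1964). Our lower bound uses random supports and a check for repeated values, as in the work of Axelrod, Garg, Sharan and Valiant (2020) on sample amplification.

Section 2 describes the two current calibrations. Section 3 presents the hidden experiment and the tests, and Section 4 establishes optimality. Section 5 gives two extensions, and Section 6 concludes. Appendix A contains the proofs.

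## 2 Current calibrations of diagnostic tests

### 2.1 Fact 1: Gaussian critical values depend on the statistic and the dimension

Fusejima, Ishihara and Sawada (2022) prove joint normality of local polynomial density and mean estimates for a fixed number of covariates. Their simulations show the limits of this approximation. With 25 independent covariates and $n=500$, the nominal 5% Wald test rejects a true null 89.6% of the time. The figure is 11.6% for their Max test and 3.4% for their standardized Wald test. Each statistic needs its own justification.

### 2.2 Fact 2: Randomization critical values require a narrow window

Randomization tests do not depend on the statistic in this way. In a window of width $h$, however, trends make the side of the cutoff depart from a fair coin by order $h$. The departure is undetectable among $nh$ units only if $nh^3\to0$, that is, $nh=o(n^{2/3})$. Local linear regression uses about $n^{4/5}$ units (Calonico, Cattaneo and Titiunik, 2014).

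## 3 Unified test based on a hidden experiment

Let $(X_i,V_i)$, $i=1,\dots,n$, be a random sample. The running variable $X_i$ has cutoff zero, and $G_i=+1$ if $X_i\ge0$ and $G_i=-1$ otherwise. The variable $V_i$ takes values in any standard Borel space. For diagnostics, $V_i$ is the collection $Z_i$ of pre-treatment covariates. It may also contain outcomes. We identify the signs $\pm$ with $\pm1$.

### 3.1 New approximation result

Fix $\beta\ge1$ and let $p=\lceil\beta\rceil-1$.

**Assumption 1.** For each $g\in\{+,-\}$, there are a constant $f_g>0$, a probability measure $P_g$ and a measurable function $q_g\ge0$ with $q_g(0,\cdot)=1$ such that:

(a) $\Pr(gX\in dx,\,V\in dv)=f_g\,q_g(x,v)\,dx\,P_g(dv)$ for $x\in[0,1]$.

(b) The map $x\mapsto q_g(x,\cdot)$ is $p$ times differentiable from $[0,1]$ to $L^2(P_g)$. With $\|\cdot\|_g$ denoting the norm of this space,
$$\|q_g^{(p)}(x,\cdot)-q_g^{(p)}(x',\cdot)\|_g\le L|x-x'|^{\beta-p}.$$

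Here $f_\pm$ are the one-sided limits of the density of $X$, and $P_\pm$ are the one-sided limits of the conditional law of $V$. Part (b) is a one-sided Hölder condition on the joint law. It requires no moments of $V$, and the trends on the two sides may be unrelated.

The unified null hypothesis is
$$H_0:\quad f_+=f_-\quad\text{and}\quad P_+=P_-.$$
With $V=Z$, it combines the two testable implications of Lee's (2008) model.

**Remark 1 (Many covariates).** Suppose that Assumption 1 holds for a latent type $W$, and that $Z$ is independent of $X$ given $W$. The function $q_g$ for $Z$ is then a conditional expectation of the one for $W$. Conditional expectation is a contraction in $L^2$, so Assumption 1 holds for $Z$ with the same $L$. In Lee's model, a single constant therefore covers every collection of pre-treatment covariates. Without such structure, $L$ can grow as covariates are added.

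A *relabelling rule* is a possibly randomized map that either drops a point $u\in[0,1]$ or gives it a stratum $S$ and a sign $\sigma\in\{-1,+1\}$. Strata lie in a standard Borel space. To describe a rule, apply it to a uniform variable $U$ on $[0,1]$. Let $\lambda(ds)=\Pr(\text{kept},\,S\in ds)$, and write $E_s$ for expectation given $S=s$. The rule has *order $p$* if, for $\lambda$-almost every $s$,
$$
\kappa(s):=E_s[\sigma]>0,\qquad E_s[\sigma U^k]=0\quad(k=1,\dots,p).\tag{3.1}
$$
Its worst-case bias is summarized by
$$
B(s)=\sup_\varphi\big|E_s[\sigma\{\varphi(U)-\varphi(0)\}]\big|,\qquad b^2=\int\frac{B^2}{\kappa}\,d\lambda .
$$
The supremum is over real functions whose $p$th derivative is $(\beta-p)$-Hölder with constant one. Taylor's theorem gives $B(s)\le E_s[U^\beta]/p!$.

We use three rules, whose properties are verified in Appendix A.2.

* **Two-cell rule** ($p=1$). Keep every point in a single stratum, and set $\sigma=+1$ if and only if $u\le1/\sqrt2$. This is (1.1), and $\kappa=\sqrt2-1$.
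* **Circle rule** ($p=1$). Use the same signs, with stratum $S=\min\{u,\sqrt{1-u^2}\}$. Then $\kappa(s)=(s^*-s)/(s^*+s)$, where $s^*=\sqrt{1-s^2}$. For $\beta=2$, $b\le1/4$.
* **Chebyshev rule** (any $p\ge1$). For each $y>0$, this single-stratum rule keeps a fraction $\tanh^2(y/2p)$ of the window and has $\kappa=1/\cosh y$.

Given a bandwidth $h\in(0,1]$, we drop the units with $|X_i|>h$ and apply the rule independently to each remaining $|X_i|/h$. A kept unit receives the label
$$A_i=\sigma_iG_i .$$
Let $M$ be the number of kept units. The *relabelled sample* is the list of their values $(S_i,A_i,G_i,V_i)$.

Our benchmark is the experiment of Imbens and Angrist (1994). A law $R$ of $(A,G,V)$ is a *trial for $(P_+,P_-)$ with noncompliance at most $\eta$* if
$$
R(A=a,\,G=g,\,V\in dv)=\tfrac12\big\{c\,1\{g=a\}\,P_a(dv)+(1-c)\,Q(g,dv)\big\}\tag{3.2}
$$
for some $c\ge1-\eta$ and some probability measure $Q$. In words, $A$ is a fair coin. Compliers take the treatment $G=A$ and have the cutoff law $P_A$. The remaining units are always-takers and never-takers, whose law does not depend on $A$.

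**Theorem 3.1.** *Suppose that Assumption 1 holds and that the rule has order $p$. Let*
$$\delta_n=L\,b\,\sqrt{(f_++f_-)\,n\,h^{2\beta+1}} .$$
*There is a law $R$ of $(S,A,G,V)$ with the following properties.*

*(a) The relabelled sample is within $\delta_n$ in total variation of the first $M$ terms of an i.i.d. sequence from $R$ that is independent of $M$. Moreover,*
$$\sqrt{E[M]}\ge\Big\{nh(f_++f_-)\int\kappa\,d\lambda\Big\}^{1/2}-\delta_n .$$

*(b) If $f_+=f_-$, then under $R$ the label $A$ is a fair coin independent of $S$. Within each stratum, $(A,G,V)$ is a trial for $(P_+,P_-)$.*

*(c) Under $H_0$, the label $A$ is independent of $(S,V)$ under $R$.*

Theorem 3.1 holds for every $n$, and it is exact when $q_\pm$ are polynomials in $x$ of degree at most $p$. The error vanishes under the usual undersmoothing condition $nh^{2\beta+1}\to0$. When $f_+=f_-$, every size, power or coverage guarantee for the trial holds in the RD design up to $\delta_n$. If $V$ is the outcome of a sharp design, the complier average effect of the trial is exactly the RD estimand.

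**Remark 2 (Analytic designs).** Suppose that $\|q_g^{(k)}(x,\cdot)\|_g\le Ck!\rho^{-k}$ for all $k$ and $x$. Use the Chebyshev rule with fixed $y$, $p=\lceil\log_2n\rceil$, $\beta=p+1$ and $h=\min\{1,\rho/2\}$. Then $\delta_n^2=O(np^24^{-p})\to0$, and the expected size of the trial is at least of order $n/\log^2n$.

### 3.2 Proposed unified tests

Let $V=Z$, and let $T(A,S,Z)$ be any real statistic of the labels, strata and covariates of the kept units. The sign-flip p-value is
$$
\hat p=2^{-M}\,\#\big\{a\in\{-1,+1\}^M:\ T(a,S,Z)\ge T(A,S,Z)\big\}.
$$
Because the number of positive labels is not held fixed, the test examines the density and the covariates together.

**Proposition 3.1.** *Under the conditions of Theorem 3.1 and $H_0$, for every statistic $T$ and every $\alpha\in(0,1)$,*
$$
\Pr(\hat p\le\alpha)\le\alpha+\min\Big\{\delta_n,\ \sqrt{\alpha\,(e^{2\delta_n^2}-1)}\Big\}.
$$

The statistic may invert an ill-conditioned matrix, involve more covariates than observations, or be the accuracy of a classifier trained on the same data. The second bound tends to zero with $\alpha$. Given a bound on $\delta_n$, lowering the nominal level therefore gives a test with finite-sample level $\alpha$, even at the rate-optimal bandwidth $h\asymp n^{-1/(2\beta+1)}$. Some restriction on the smoothness is unavoidable in testing problems of this kind (Kamat, 2018).

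For $Z\in\mathbb R^d$, let $\psi(z)=(1,z')'$ and define
$$
T_n=\frac1{\sqrt{nh}}\sum_{i\text{ kept}}\kappa(S_i)A_i\psi(Z_i),\qquad
\hat\Omega=\frac1{nh}\sum_{i\text{ kept}}\kappa(S_i)^2\psi(Z_i)\psi(Z_i)' .
$$
The three aggregations of Fusejima, Ishihara and Sawada have the counterparts $T_n'\hat\Omega^{-}T_n$, $\sum_kT_{n,k}^2/\hat\Omega_{kk}$ and $\max_kT_{n,k}^2/\hat\Omega_{kk}$. Proposition 3.1 covers all three for every $d$.

To study local power, we also bound the slopes.

**Assumption 2.** For each $g$ and all $x,x'\in[0,1]$, $\|q_g(x,\cdot)-q_g(x',\cdot)\|_g\le L|x-x'|$.

Write $P_g\psi=\int\psi\,dP_g$, and let
$$\Delta_n=f_+P_+\psi-f_-P_-\psi,\qquad\Omega_n=\sum_gf_gP_g(\psi\psi'),\qquad I=\int\kappa^2\,d\lambda .$$
The equation $\Delta_n=0$ says that the density and the covariate means are continuous. This is the null hypothesis of Fusejima, Ishihara and Sawada, and it is weaker than $H_0$.

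**Proposition 3.2.** *Fix $d$, $\beta$, $L$ and a rule of order $p$. Consider a sequence of laws satisfying Assumptions 1 and 2, with $f_g$ and $P_g|\psi|^6$ bounded. Suppose that $nh\to\infty$, $nh^{2\beta+1}\to0$, $\Omega_n\to\Omega$ and $\sqrt{nh}\,\Delta_n\to\Delta$. Then*
$$T_n\xrightarrow{d}N(I\Delta,\,I\Omega),\qquad\hat\Omega\xrightarrow{P}I\Omega,$$
*and the sign-flip distribution of $T_n$ converges weakly in probability to $N(0,I\Omega)$.*

When $\Omega$ is nonsingular, the three tests are thus asymptotically valid under the weaker null as well. Their local power depends on the rule only through $\sqrt I\,\Delta$. We call $I$ the *information* of the rule.

**Remark 3 (Locating the imbalance).** Flag covariate $k$ when its statistic exceeds the sign-flip critical value of the Max test. Suppose that $H_0$ holds for a subvector of $Z$. The full maximum dominates the maximum over that subvector, so the probability of flagging any of its components obeys the bound in Proposition 3.1.

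## 4 Optimality of the hidden experiment

### 4.1 The trade-off between size and compliance

We now allow any procedure, including ones that estimate $P_\pm$ and generate synthetic units. Fix $\beta\ge1$, $L>0$ and $F\ge2$. Let $\mathcal P$ be the class of laws with real-valued $V$ that satisfy Assumptions 1 and 2 with $f_+=f_-\in[1/F,F]$. For $P\in\mathcal P$, let $\mathcal R_\eta(P)$ be the set of trials (3.2) for its cutoff laws. Define
$$
\mathcal D_n(N,\eta)=\inf_\Psi\ \sup_{P\in\mathcal P}\ \inf_{R\in\mathcal R_\eta(P)}\ \mathrm{TV}\big(\text{law of }\Psi\text{ under }P^n,\ R^N\big).
$$
The first infimum is over all randomized maps $\Psi$ from the sample to $N$ triples $(A,G,V)$.

**Theorem 4.1.** *Let $0\le\eta_n\le\bar\eta<1$, and let*
$$
N_n^*=n^{\frac{2\beta}{2\beta+1}}\,\big(\eta_n\vee n^{-1/3}\big)^{\frac{2\beta-2}{2\beta+1}} .
$$

*(a) If $N_n/N_n^*\to0$, then $\mathcal D_n(N_n,\eta_n)\to0$. A relabelling rule achieves this, for $V$ in any standard Borel space.*

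*(b) If $N_n/N_n^*\to\infty$, then $\mathcal D_n(N_n,\eta_n)\to1$.*

For $\eta_n\le n^{-1/3}$, we have $N_n^*=n^{2/3}$ for every $\beta$. The barrier in Section 2.2 is therefore not a defect of nearest neighbours: no procedure that insists on full compliance can pass it over this class. For fixed $\eta>0$, we have $N_n^*\asymp n^{2\beta/(2\beta+1)}$, the effective sample size of local polynomial regression. Higher-order smoothness enlarges the experiment only through noncompliance, and relabelling is rate-optimal at every point between the two extremes.

### 4.2 The most efficient relabelling

Consider a weighted statistic $(nh)^{-1/2}\sum_{|X_i|\le h}G_ik(|X_i|/h)\psi(Z_i)$ with $\int_0^1k=1$ and $\int_0^1uk(u)\,du=0$. The calculation behind Proposition 3.2 gives it the information $1/\int_0^1k^2$. This is at most $1/4$, and the bound is attained by the local linear weights $k(u)=4-6u$. The next theorem gives the exact cost of requiring a fair coin in each stratum.

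**Theorem 4.2.** *Every relabelling rule of order one satisfies*
$$I\le\sqrt2\,\log(1+\sqrt2)-1=0.2464\ldots,$$
*and the circle rule attains equality.*

| Method on the window $[-h,h]$ | Information | Relative efficiency |
|---|---|---|
| Local linear, uniform kernel | 0.2500 | 100% |
| Circle rule | 0.2465 | 98.6% |
| Local linear, triangular kernel | 0.2083 | 83.3% |
| Two-cell rule | 0.1716 | 68.6% |

The table compares variances at a common bandwidth; the bias constants differ across rows. Against the best weights on the window, the circle rule gives up 1.4% of the sample and gains validity for every statistic.

## 5 Extension

### 5.1 Supports that move with the running variable

Assumption 1 requires the law of $V$ near the cutoff to be absolutely continuous with respect to its limit. A higher-order version of the quadratic mean condition used by Bugni, Canay and Kim (2026) avoids this, at the cost of doubling the order of the rule.

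**Proposition 5.1.** *Suppose that $(gX,V)$ has density $w_g(x,v)$ with respect to $dx\otimes\nu$ for $x\in[0,1]$, and put $f_gP_g=w_g(0,\cdot)\,\nu$ with $f_g>0$. Suppose that*
$$\big\|\sqrt{w_g(x,\cdot)}-\zeta_g(x,\cdot)\big\|_{L^2(\nu)}\le Lx^\beta\qquad(0\le x\le1),$$
*where $\zeta_g$ is a polynomial in $x$ of degree $p$ with coefficients in $L^2(\nu)$. Then the conclusions of Theorem 3.1 hold for every rule of order $2p$, with $\delta_n^2=2L^2nh^{2\beta+1}$.*

### 5.2 Pretesting analysis

Treatment effects are usually reported only after the diagnostics pass. Roth (2022) and Fusejima, Ishihara and Sawada (2022) study the consequences in Gaussian models. De Chaisemartin and D'Haultfœuille (2024) establish asymptotic conditional validity for a class of pretests. In the hidden experiment, any pretest based on the labels can be treated as a rerandomization criterion in the sense of Morgan and Rubin (2012).

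Let $Y$ be the outcome and $V^\tau=(Y-\tau1\{X\ge0\},Z)$. In Lee's model with a constant effect $\tau$, the hypothesis $H_0$ holds for $V^\tau$. Let $\mathcal A=\mathcal A(S,Z)\subseteq\{-1,+1\}^M$ be the set of label vectors that would pass a given diagnostic. For any statistic $T$, define on the event $A\in\mathcal A$
$$
\hat p_\tau=\#\{a\in\mathcal A:\ T(a,S,V^\tau)\ge T(A,S,V^\tau)\}\big/\#\mathcal A .
$$

**Proposition 5.2.** *Suppose that Assumption 1 and $H_0$ hold for $V^\tau$, and that the rule has order $p$. Then*
$$
\Pr(\hat p_\tau\le\alpha\mid A\in\mathcal A)\le\alpha+\delta_n/\Pr(A\in\mathcal A).
$$

The set $\{\tau:\hat p_\tau>\alpha\}$ is thus a confidence set for a constant effect that remains valid after pretesting. Without a pretest, it is the randomization interval of Imbens and Rosenbaum (2005) with $A$ as the instrument. It needs no moment conditions on the outcome.

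## 6 Conclusion

A smooth RD design is a randomized experiment at the local polynomial bandwidth, provided that the experiment is allowed to have noncompliers. We have constructed this experiment, shown that no procedure finds one of larger order, and found its most efficient form of local linear order. For diagnostics, we recommend the circle rule with any joint statistic suited to the alternatives of concern.

Three limitations remain. The bandwidth must be fixed or chosen from a separate sample. The finite-sample guarantee concerns continuity of the whole covariate distribution, while continuity of means alone is covered asymptotically for fixed dimension. The exact efficiency bound for rules of order two and higher is open. Our results are theoretical, and we report no simulations.

## Appendix A Formal results

### A.1 Setup and notation

Let $\mu$ be the sub-probability law of $(S,A,G,V)$ for one unit on the event that it is kept, and let $|\mu|$ be its mass. Then $M$ is binomial with parameters $n$ and $|\mu|$. Given $M$, the kept units are i.i.d. with law $\mu/|\mu|$. Define
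$$
m_g(s,v)=E_s[1\{\sigma=-1\}\,q_g(hU,v)],\qquad r_g(s,v)=E_s[\sigma\{q_g(hU,v)-1\}],
$$
and
$$
\mu^*(ds,a,g,dv)=hf_g\big\{m_g(s,v)+1\{a=g\}\,\kappa(s)\big\}\,\lambda(ds)\,P_g(dv).\tag{A.1}
$$
For finite measures, $H^2(\mu,\mu^*)=\int(\sqrt{d\mu}-\sqrt{d\mu^*})^2$.

### A.2 Preliminary lemmas

**Lemma A.1.** *Under Assumption 1,*
$$
\mu(ds,a,g,dv)=hf_g\big\{m_g+1\{a=g\}(\kappa+r_g)\big\}\,\lambda(ds)\,P_g(dv),\qquad\|r_g(s,\cdot)\|_g\le Lh^\beta B(s).
$$

*Proof.* On $G=g$, we have $A=a$ if and only if $\sigma=ag$. Substituting $x=hu$ shows that the density of $\mu$ with respect to $\lambda\otimes P_g$ is $hf_gE_s[1\{\sigma=ag\}q_g(hU,v)]$. The formula follows from $1\{\sigma=1\}=1\{\sigma=-1\}+\sigma$.

For a unit vector $\xi\in L^2(P_g)$, put $\varphi(u)=\langle q_g(hu,\cdot),\xi\rangle$. Its $p$th derivative is $(\beta-p)$-Hölder with constant $Lh^\beta$. Hence
$$|\langle r_g(s,\cdot),\xi\rangle|=|E_s[\sigma\{\varphi(U)-\varphi(0)\}]|\le Lh^\beta B(s).$$
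Take the supremum over $\xi$. ∎

**Lemma A.2.** *The two-cell and circle rules have order one. For the circle rule, $\kappa(s)=(s^*-s)/(s^*+s)$, $I=\sqrt2\log(1+\sqrt2)-1$, and $b\le1/4$ when $\beta=2$.*

*Proof.* For the two-cell rule, $E[\sigma U]=\frac14-\frac14=0$.

For the circle rule, $\lambda(ds)=(1+s/s^*)\,ds$ on $(0,1/\sqrt2)$. Given $S=s$, the pair $(U,\sigma)$ equals $(s,+1)$ with probability $s^*/(s+s^*)$ and equals $(s^*,-1)$ otherwise. This gives (3.1) and the formula for $\kappa$. Also,
$$
E_s[\sigma\{\varphi(U)-\varphi(0)\}]=\frac{ss^*}{s+s^*}\int_0^1\{\varphi'(ts)-\varphi'(ts^*)\}\,dt .
$$
When $\beta=2$, it follows that $B\le ss^*\kappa/2\le\kappa/4$, so $b\le1/4$.

Finally, put $s=\sin(\pi/4-t)$. Then $\kappa=\tan t$, and $\lambda$ becomes $\sqrt2\cos t\,dt$ on $(0,\pi/4)$. Thus $I=\sqrt2\int_0^{\pi/4}(\sec t-\cos t)\,dt=\sqrt2\log(1+\sqrt2)-1$. ∎

**Lemma A.3 (Chebyshev rule).** *For $p\ge1$ and $y>0$, there is a single-stratum rule of order $p$ with kept mass $\varepsilon=\tanh^2(y/2p)$, with $\kappa=1/\cosh y$, and with $b^2\le\varepsilon(1-\kappa)^2/\kappa$.*

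*Proof.* Let $t_j=\{1+\varepsilon-(1-\varepsilon)\cos(j\pi/p)\}/2$ for $j=0,\dots,p$, so that $\varepsilon=t_0<\dots<t_p=1$. Let $\ell_j$ be the value at zero of the $j$th Lagrange basis polynomial for these nodes. Then $\operatorname{sign}\ell_j=(-1)^j$, and $\sum_j\ell_jt_j^k=1\{k=0\}$ for $0\le k\le p$.

Let $C_p$ be the Chebyshev polynomial of degree $p$. The polynomial $t\mapsto C_p\big((1+\varepsilon-2t)/(1-\varepsilon)\big)$ equals $(-1)^j$ at $t_j$. Interpolating it at zero gives
$$\sum_j|\ell_j|=C_p\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)=C_p\big(\cosh(y/p)\big)=\cosh y .$$

Given $u$, select the index $j$ with probability $\varepsilon|\ell_j|1\{u\le t_j\}/(t_j\cosh y)$ and set $\sigma=(-1)^j$. These probabilities sum to at most one because $t_j\ge\varepsilon$. Drop $u$ if no index is selected. The kept mass is $\varepsilon$, and
$$E[\sigma U^k\mid\text{kept}]=\frac{\sum_j\ell_jt_j^k}{(k+1)\cosh y}.$$
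This proves (3.1) with $\kappa=1/\cosh y$. Since $E_s[\sigma U]=0$,
$$B\le E_s[U]=2E_s[U1\{\sigma=-1\}]\le1-\kappa .\qquad∎$$

**Lemma A.4.** *There is a continuous function $\phi\ge0$ on $[0,1]$ such that, for $x,y\in(0,1]$,*
$$
y\phi(x)+x\phi(y)\ge\frac{(y-x)^2}{x+y},
$$
*with equality when $x^2+y^2=1$.*

*Proof.* Write $t^*=\sqrt{1-t^2}$, and define
$$\chi(u)=\sqrt2-\int_{1/\sqrt2}^u\frac{4\,dt}{(t+t^*)^2},\qquad\Lambda(x,y)=\frac4{x+y}-\chi(x)-\chi(y).$$
The derivative $\partial_x\Lambda=4(x+x^*)^{-2}-4(x+y)^{-2}$ has the sign of $x-y^*$. Hence $\Lambda(\cdot,y)$ is minimized at $x=y^*$. Both partial derivatives of $\Lambda$ vanish on the quarter circle, so $\Lambda$ is constant there. The constant is $\Lambda(1/\sqrt2,1/\sqrt2)=0$. Thus $\Lambda\ge0$, with equality on the circle.

Put $\phi(u)=1-u\chi(u)$. Then
$$y\phi(x)+x\phi(y)-\frac{(y-x)^2}{x+y}=xy\,\Lambda(x,y)\ge0 .$$
Taking $x=y$ shows that $\phi\ge0$. ∎

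### A.3 Proof of the results

**Proof of Theorem 3.1.** Take $R=\mu^*/|\mu^*|$. By Lemma A.1, the measures $\mu$ and $\mu^*$ differ only where $a=g$. There the expression in braces in (A.1) is at least $\kappa$. Using $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$, we obtain
$$
H^2(\mu,\mu^*)\le\sum_ghf_g\int\frac{\|r_g(s,\cdot)\|_g^2}{\kappa(s)}\,\lambda(ds)\le\frac{\delta_n^2}{n}.\tag{A.2}
$$
The triangle inequality gives $\sqrt{|\mu|}\ge\sqrt{|\mu^*|}-H(\mu,\mu^*)$. Since $|\mu^*|\ge h(f_++f_-)\int\kappa\,d\lambda$, the bound on $E[M]$ follows.

We may assume $|\mu|>0$. Let $\rho$ be the Hellinger affinity between $\mu/|\mu|$ and $R$. Then
$$
|\mu|(1-\rho^2)=\min_t\int\big(\sqrt{d\mu}-t\sqrt{d\mu^*}\big)^2\le H^2(\mu,\mu^*).
$$
The squared total variation distance between the $k$-fold products of the two laws is at most $1-\rho^{2k}\le k(1-\rho^2)$. Averaging over $M$ and applying Jensen's inequality bounds the distance in (a) by $\{n|\mu|(1-\rho^2)\}^{1/2}\le\delta_n$.

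If $f_+=f_-$, summing (A.1) over $g$ and integrating over $v$ gives an expression free of $a$. Within stratum $s$, (A.1) is proportional to (3.2) with
$$c=\frac{\kappa(s)}{\kappa(s)+\sum_g\int m_g(s,v)\,P_g(dv)}.\tag{A.3}$$
This proves (b). If also $P_+=P_-$, the sum of (A.1) over $g$ is already free of $a$, which proves (c). ∎

**Proof of Proposition 3.1.** If the labels are fair coins independent of the strata and covariates, then $\Pr(\hat p\le\alpha)\le\alpha$. The first bound follows from Theorem 3.1(a) and (c).

For the second bound, let $\Pi$ be the law of one unit's record, which is either "dropped" or $(S,A,Z)$. Let $\Pi_0$ be the law obtained by replacing $A$ with a fresh fair coin. Write $f$ and $P$ for the common values under $H_0$. By Lemma A.1, the density of $(S,A=a,Z)$ with respect to $hf\,\lambda\otimes P$ is $\pi_a=m_++m_-+\kappa+r_a\ge0$. Hence
$$
\chi^2(\Pi,\Pi_0)=hf\iint\frac{(\pi_+-\pi_-)^2}{\pi_++\pi_-}\,dP\,d\lambda .
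$$
Put $\bar r=|r_+|+|r_-|$, so that $|\pi_+-\pi_-|\le\bar r$. If $\bar r\le\kappa$, the denominator is at least $\kappa$. If $\bar r>\kappa$, the integrand is at most $|\pi_+-\pi_-|\le\bar r$. In both cases the integrand is at most $\bar r^2/\kappa$. Therefore
$$\chi^2(\Pi,\Pi_0)\le4fL^2b^2h^{2\beta+1}=2\delta_n^2/n,$$
and $\chi^2(\Pi^n,\Pi_0^n)\le e^{2\delta_n^2}-1$. By the Cauchy–Schwarz inequality, every event $E$ satisfies
$$\Pi^n(E)\le\Pi_0^n(E)+\{\Pi_0^n(E)\,\chi^2(\Pi^n,\Pi_0^n)\}^{1/2}.$$
Apply this to $E=\{\hat p\le\alpha\}$. ∎

**Proof of Proposition 3.2.** Let $\xi_i=\kappa(S_i)A_i\psi(Z_i)$ for a kept unit and $\xi_i=0$ otherwise. The conditions imply $h\to0$. Lemma A.1 and $B\le1$ give
$$
E[\xi_i]=h\sum_gg\,f_g\int\kappa\,P_g\{(\kappa+r_g)\psi\}\,d\lambda=h\{I\Delta_n+O(h^\beta)\}.
$$
Assumption 2, the moment bound and the Cauchy–Schwarz inequality give
$$E[\xi_i\xi_i']=h\{I\Omega_n+O(h)\},\qquad E|\xi_i|^3=O(h).$$
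So $T_n$ has mean tending to $I\Delta$ and variance tending to $I\Omega$. Its Lyapunov sum is $O((nh)^{-1/2})$, which proves the first limit.

The von Bahr–Esseen inequality with exponent $3/2$ gives $E|\hat\Omega-E\hat\Omega|^{3/2}=O((nh)^{-1/2})$. Hence $\hat\Omega\xrightarrow{P}I\Omega$.

Given the data, the sign-flipped statistic is a sum of independent centred terms with covariance $\hat\Omega$. Its Lyapunov sum is $(nh)^{-3/2}\sum_i|\xi_i|^3=o_P(1)$. The conditional limit follows by applying Lyapunov's theorem along almost surely convergent subsequences. ∎

**Proof of Theorem 4.1(a).** We drop the index $n$ from $N$, $N^*$ and $\eta$. We may assume $N\to\infty$, because surplus draws can be discarded. We use a single-stratum rule with kept mass $\varepsilon$ and take
$$h=\frac{2FN}{n\varepsilon\kappa}.$$
We output the first $N$ kept units, or an arbitrary list if $M<N$. If $h\to0$ and $\delta_n\to0$, Theorem 3.1(a) gives $E[M]\ge2N$ for large $n$, so $\Pr(M<N)\le2/N$. The output is then within $\delta_n+2/N$ of $R^N$. It remains to choose the rule.

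*Case 1: $\beta=1$ or $\eta<n^{-1/3}$.* Here $N^*=n^{2/3}$. Keep every point with $\sigma=+1$. By Assumption 2, Theorem 3.1 applies with smoothness one. We have $h\to0$ and $\delta_n^2=O(N^3/n^2)\to0$. Since $m_g=0$, there are no noncompliers.

*Case 2: $\beta>1$ and $\eta\ge n^{-1/3}$.* Use Lemma A.3 with $1-\kappa=\eta/4$. Then $\varepsilon\asymp\eta$ and $b^2=O(\eta^3)$, with constants depending only on $p$. Consequently,
$$
h\asymp\frac{N}{N^*}\,(n\eta^3)^{-1/(2\beta+1)}\to0,\qquad\delta_n^2=O\big(n\eta^3h^{2\beta+1}\big)=O\big((N/N^*)^{2\beta+1}\big)\to0 .
$$
Assumption 2 gives $\sum_g\int m_g\,dP_g\le(1+Lh)(1-\kappa)$. By (A.3), $1-c\le(1+Lh)(1-\kappa)/\kappa\le\eta$ for large $n$.

All these bounds are uniform over $\mathcal P$. ∎

**Proof of Theorem 4.1(b).** We construct designs in which each value of $V$ has a hidden colour. A procedure can produce coloured values only by copying observations. The copies then carry less colour than a trial requires.

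*Step 1: constants.* We may assume $\bar\eta>0$. Let $\theta=1-\bar\eta$ and $\tilde\eta=\eta\vee n^{-1/3}$, so that $\tilde\eta\le1-\theta$ for large $n$. Define $y$ by
$$(1-\theta/2)(1-e^{-y})=(1+\theta/2)\,\tilde\eta.\tag{A.4}$$
Since $(1+\theta/2)(1-\theta)<1-\theta/2$, a solution exists and $y\asymp\tilde\eta$. Put
$$
x_0=\frac{\theta N}{4n},\qquad w=\frac{x_0}{y},\qquad\gamma=\frac{L\wedge1}{2}\,(w\wedge1)^\beta,\qquad t=\frac{\theta\tilde\eta\gamma\sqrt N}{16}.
$$
We have $w\asymp N/(n\tilde\eta)$. Therefore
$$t\asymp\min\big\{\tilde\eta\sqrt N,\ (N/N^*)^{\beta+1/2}\big\}\to\infty,$$
where we used $\tilde\eta\sqrt N\ge(N/n^{2/3})^{1/2}\ge(N/N^*)^{1/2}$.

*Step 2: the designs.* Let $K=(nN)^6$, and let $\pi$ be an injection from $\{1,\dots,K\}\times\{-1,+1\}$ into $\{1,\dots,K^2\}$. Draw $X$ uniformly on $[-1,1]$, and draw a colour $C\in\{-1,+1\}$ with
$$E[C\mid X]=\zeta(|X|),\qquad\zeta(x)=\gamma e^{-x/w}.$$
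Draw $J$ uniformly on $\{1,\dots,K\}$, independently of $(X,C)$. Set $V=\pi(J,C)$ if $X\ge0$, and $V=0$ otherwise. Call the resulting law $P_\pi$.

Let $c_\pi(v)$ be the colour of $v$ if $v$ is in the range of $\pi$, and zero otherwise. Then $f_\pm=1/2$, $P_+c_\pi=\gamma$, $P_-c_\pi=0$, $q_-=1$, and
$$q_+(x,v)=\frac{1+\zeta(x)c_\pi(v)}{1+\gamma c_\pi(v)}.$$
The function $\zeta$ is Lipschitz with constant $\gamma/w\le L/2$. Its $p$th derivative is $(\beta-p)$-Hölder with constant $\gamma w^{-\beta}\le L/2$. Since $\gamma\le1/2$, it follows that $P_\pi\in\mathcal P$.

*Step 3: a set that every trial enters.* Fix a procedure $\Psi$. For each $\pi$, fix any $R_\pi\in\mathcal R_\eta(P_\pi)$. Call $v$ *heavy* if $R_\pi(V=v)>K^{-1/2}$. Let $\mathcal G_\pi$ be the set of lists $(A_j',G_j',V_j')_{j\le N}$ such that:

1. no value that is not heavy appears twice among the $V_j'$;
2. $\#\{j:A_j'=+1\}\le N/2+t\sqrt N$;
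3. $\sum_jA_j'c_\pi(V_j')\ge(1-\eta)\gamma N/2-t\sqrt N$.

By (3.2), the variable $Ac_\pi(V)$ has mean $c\gamma/2\ge(1-\eta)\gamma/2$ under $R_\pi$. A union bound and Chebyshev's inequality give
$$R_\pi^N(\mathcal G_\pi)\ge1-N^2K^{-1/2}-2t^{-2}\to1 .$$

*Step 4: typical events for the procedure.* Draw $\pi$ uniformly at random, draw the sample from $P_\pi^n$, and run $\Psi$ with an independent random seed. Call $V_i$ a *right value* if $X_i\ge0$. Set $a_i=A_j'$ if $V_i$ is a right value that appears exactly once in the output, at position $j$. Set $a_i=0$ otherwise. The $a_i$ are functions of the sample and the seed. We claim that each of the following events has probability tending to one.

* $E_1$: the indices $J_1,\dots,J_n$ are distinct. This fails with probability at most $n^2/K$.
* $E_2$: every output value in the range of $\pi$ is a right value. Condition on the sample, the seed and all $(J_i,C_i)$. The unobserved part of the range is then a uniformly random subset of the unobserved integers in $\{1,\dots,K^2\}$. So the failure probability is at most $2NK/(K^2-n)$.
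* $E_3$: no right value is heavy. There are at most $K^{1/2}$ heavy values. Given $\pi$, each $V_i$ equals a given positive integer with probability at most $1/K$. So the failure probability is at most $nK^{-1/2}$.
* $E_4$: $\#\{i:0\le X_i\le x_0\}\le\theta N/4$. The count is binomial with mean at most $\theta N/8$, so the failure probability is at most $8/(\theta N)$.
* $E_5$: $\sum_ia_iC_i\le\sum_ia_i\zeta(|X_i|)+t\sqrt N$.

To verify the claim for $E_5$, condition on $E_1$, which is independent of the $(X_i,C_i)$. Given all $(X_i,J_i,C_i)$, the right values form a uniformly random list of distinct integers in $\{1,\dots,K^2\}$. This law does not depend on the colours. Hence, given $E_1$, the sample and the seed, the colours $C_i$ are independent with means $\zeta(|X_i|)$. At most $N$ of the $a_i$ are nonzero, so the conditional failure probability is at most $t^{-2}$.

*Step 5: the output misses $\mathcal G_\pi$.* Suppose that $E_1,\dots,E_5$ occur and that the output satisfies conditions 1 and 2. By $E_1$, $E_2$, $E_3$ and condition 1,
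$$\sum_jA_j'c_\pi(V_j')=\sum_ia_iC_i .$$
For $x\ge0$, we have $0\le\zeta(x)\le\gamma e^{-y}+\gamma(1-e^{-y})1\{x\le x_0\}$. Condition 2, $E_4$ and (A.4) therefore give
$$
\begin{aligned}
\sum_ia_i\zeta(|X_i|)&\le\gamma e^{-y}\Big(\frac N2+t\sqrt N\Big)+\gamma(1-e^{-y})\frac{\theta N}{4}\\
&\le\frac{\gamma N}{2}\big\{1-(1+\theta/2)\tilde\eta\big\}+t\sqrt N\\
&\le(1-\eta)\frac{\gamma N}{2}-3t\sqrt N .
\end{aligned}
$$
The last line uses $\theta\tilde\eta\gamma N/4=4t\sqrt N$. By $E_5$, condition 3 fails.

Thus the probability that the output lies in $\mathcal G_\pi$, averaged over $\pi$, tends to zero. By Step 3, for some $\pi$ the distance between the output and $R_\pi^N$ is $1-o(1)$. The $o(1)$ term depends on neither $\Psi$ nor the choice of the $R_\pi$. ∎

**Proof of Theorem 4.2.** Fix a stratum $s$. Let $\omega^\pm$ be the conditional law of $U$ given $S=s$, restricted to $\sigma=\pm1$. By (3.1), the measures $\omega^+$ and $\omega^-$ have the same first moment $m$, which is positive for almost every $s$. Put $\Gamma=\omega^+\otimes\omega^-/m$, with coordinates $(x,y)$. Then
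$$
1=\int(x+y)\,d\Gamma,\qquad\kappa(s)=\int(y-x)\,d\Gamma,\qquad E_s[\phi(U)]=\int\{y\phi(x)+x\phi(y)\}\,d\Gamma,
$$
where $\phi$ is the function in Lemma A.4. The Cauchy–Schwarz inequality and that lemma give
$$
\kappa(s)^2\le\int\frac{(y-x)^2}{x+y}\,d\Gamma\le E_s[\phi(U)].
$$
Integrating over $s$ and using $\phi\ge0$, we obtain $I\le\int_0^1\phi(u)\,du$.

For the circle rule, no point is dropped and $\Gamma$ is concentrated at the single point $(s,s^*)$ of the circle. Every inequality above is then an equality. Lemma A.2 gives the value. ∎

**Proof of Proposition 5.1.** Let $\mu^*$ be the measure obtained by applying the rule with the density $w_g$ replaced by $\zeta_g^2$. The function $\zeta_g^2$ is a nonnegative polynomial in $x$ of degree at most $2p$, with constant term $w_g(0,\cdot)$. By (3.1) with order $2p$,
$$E_s[\sigma\,\zeta_g(hU,v)^2]=\kappa(s)\,w_g(0,v).$$
So $\mu^*$ has the form (A.1), with $f_gm_g\,P_g(dv)$ replaced by $E_s[1\{\sigma=-1\}\zeta_g(hU,v)^2]\,\nu(dv)$.

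Restricting two measures to a set, or applying a common Markov kernel to them, does not increase $H$. Also, $|\sqrt{w_g}-|\zeta_g||\le|\sqrt{w_g}-\zeta_g|$. Hence
$$H^2(\mu,\mu^*)\le2\int_0^hL^2x^{2\beta}\,dx\le2L^2h^{2\beta+1}.$$
This replaces (A.2), and the rest of the proof of Theorem 3.1 is unchanged. ∎

**Proof of Proposition 5.2.** Consider $\xi=(1\{\hat p_\tau\le\alpha\}-\alpha)\,1\{A\in\mathcal A\}$, which takes values in an interval of length one. In the ideal experiment, Theorem 3.1(c) shows that $A$ is uniform on $\mathcal A$ given $M$, $S$, $V^\tau$ and $A\in\mathcal A$. Hence $\xi$ has nonpositive mean there. By Theorem 3.1(a), its mean in the RD design is at most $\delta_n$. Divide by $\Pr(A\in\mathcal A)$. ∎
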